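# On the Convergence of Min-Max Training in MMD GAN: A Sharp Threshold for the Learning-Rate Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Mroueh and Nguyen proved that MMD GAN with a parametric gradient penalty converges globally, provided that an angle condition holds and the critic is the exact witness function at every step. We determine how far this guarantee extends when the critic is trained together with the generator. Let $\alpha$ be the weight of the gradient penalty, $\beta$ the weight of the RKHS norm, $\tau<1$ the constant in the angle condition, and $\gamma$ the ratio of the critic's learning rate to the generator's. We compute a critical ratio $\gamma_*$. Above it, training converges exponentially for every generator that satisfies the condition. Below it, some generator satisfies the condition everywhere and still has an attracting limit cycle. For small $\beta$,
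$$\gamma_*\sim\frac1{\alpha\beta}\cdot\frac{1-\sqrt\tau}{1+\sqrt\tau}.$$
For $\beta=0$, the value used in their implementation, no tuning guarantees convergence: a single two-parameter generator, arbitrarily close to an affine family of densities, has an attracting cycle for every $\alpha>0$ and every $\gamma>0$. The results carry over to alternating gradient steps with small learning rates.

## 1 Introduction

A generative adversarial network [7] trains a generator against a critic. In MMD GAN [14] the critic lies in a reproducing kernel Hilbert space (RKHS). Mroueh and Nguyen [18] regularize it by two terms: the squared norm of the gradient that it sends to the generator, with weight $\alpha$, and its squared RKHS norm, with weight $\beta$. They prove global convergence to the target when the optimal critic, or witness function, keeps a positive angle with the null space of a certain Grammian.

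Their theorem requires the exact witness before each generator step. Their Algorithm 1 instead takes a few gradient steps from the previous critic. It also sets $\beta=0$, expecting early stopping and stochastic gradients to have the same effect. In their experiment, this algorithm cycles for $\alpha=0$ and converges for large $\alpha$. We ask whether the hypothesis of their theorem is enough for this kind of training, and for which parameters.

Our contributions are the following.

- In Section 3 we define a critical ratio $\gamma_*$, which depends only on $\alpha$, $\beta$, the angle constant and the spectral bounds of the Grammian.

- In Section 4 we prove exponential convergence of min-max training for $\gamma>\gamma_*$, from any initial critic.

- In Section 5 we show that $\gamma_*$ is sharp, including its constant. For each $\gamma<\gamma_*$ we construct a generator on which the flow of [18] converges from every starting point, while min-max training has an attracting cycle. For $\beta=0$ one generator works for all $\alpha$ and $\gamma$. Initializing the critic at zero does not remove the obstruction.

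- In Section 6 we transfer both conclusions to discrete time. Section 7 compares them with earlier work.

## 2 Preliminaries

Let $k$ be a bounded kernel on $\mathbb R^d$ with RKHS $\mathcal H$, and let $\mu_\rho=\int k(x,\cdot)\rho(dx)$. A generator $G_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^n$, maps a latent distribution $\nu$ to $q_\theta=(G_\theta)_\#\nu$. Given a target $p$, put
$$r_\theta=\mu_p-\mu_{q_\theta},\qquad L_\theta f=\nabla_\theta\int f\,dq_\theta,\qquad D_\theta=L_\theta^\top L_\theta .$$
Thus $\|r_\theta\|=\mathrm{MMD}(p,q_\theta)$, and $D_\theta$ is the parametric Grammian of [18]. Let $P_\theta$ be the orthogonal projection onto its range. Since $D_\theta$ has rank at most $n$, it is singular whenever $\dim\mathcal H>n$.

We keep the smoothness assumptions of [18], under which $x\mapsto k(x,\cdot)$ and $\theta\mapsto G_\theta(z)$ are Lipschitz with Lipschitz derivatives. Our convergence proofs use only that $\theta\mapsto r_\theta$ has the Lipschitz derivative $-L_\theta^\top$. In our examples the bounds on $G_\theta$ are uniform in $z$.

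Fix $0<\lambda\le\Lambda$ and $0<\tau\le1$.

**Definition 1 (Angle Condition).** The angle condition holds at $\theta$ if
$$\lambda P_\theta\preceq D_\theta\preceq\Lambda P_\theta\qquad\text{and}\qquad\|P_\theta r_\theta\|^2\ge\tau\|r_\theta\|^2. \tag{1}$$

**Remark 1.** With $a(\theta,f)=\|P_\theta f\|^2/\|f\|^2$, the hypothesis in [18, Section 5] is $a(\theta,f^*_\theta)>\tau$, where $f_\theta^*=(\alpha D_\theta+\beta I)^{-1}r_\theta$ is the witness function. Splitting $r_\theta$ along the range and the null space of $D_\theta$ gives
$$\frac{\beta^2}{(\alpha\Lambda+\beta)^2}\,a(\theta,r_\theta)\le a(\theta,f^*_\theta)\le a(\theta,r_\theta).$$
So their hypothesis implies the second inequality in (1), and (1) implies their hypothesis with a smaller constant. We use (1) because it does not involve $\alpha$ or $\beta$.

**Definition 2 (Regular Generator).** A generator is *regular* if (1) holds on all of $\Theta$, the target is of the form $q_\theta$, and $\{\theta\in\Theta:\|r_\theta\|\le\|r_{\theta_0}\|\}$ is compact for every $\theta_0\in\Theta$.

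For a regular generator and $\beta>0$, the flow $\dot\theta=L_\theta f^*_\theta$ of [18] converges from every starting point. Indeed $\frac{d}{dt}\|r\|^2=-2\langle r,D(\alpha D+\beta I)^{-1}r\rangle$, so
$$\mathrm{MMD}(p,q_{\theta_t})\le e^{-\tau\lambda t/(\alpha\lambda+\beta)}\,\mathrm{MMD}(p,q_{\theta_0}). \tag{2}$$

**The Min-Max Flow.** Now let the critic perform gradient ascent, at relative speed $\gamma>0$, on its objective $\langle f,r_\theta\rangle-\frac\alpha2\|L_\theta f\|^2-\frac\beta2\|f\|^2$, where $\alpha,\beta\ge0$. This gives
$$\dot\theta=L_\theta f,\qquad \dot f=\gamma\,(r_\theta-\alpha D_\theta f-\beta f). \tag{3}$$
Along (3) we have $\dot r=-D_\theta f$. All proofs below are deferred to the Appendix.

## 3 A Critical Learning-Rate Ratio

**Definition 3 (Critical Ratio).** For $S\ge0$, let $g_\tau(S)$ be the supremum of those $g\in(0,1)$ for which some $H\ge0$ satisfies
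$$\sqrt\tau\,(g+H^2)\le\sqrt{1-\tau}\,(1-g)H+S\sqrt{g(1-g)(1+H^2)}, \tag{4}$$
with $\sup\emptyset=0$. For $\beta>0$, define
$$\gamma_*=\sup_{\kappa\in[\lambda,\Lambda]}\frac{\kappa\,g_\tau(S_\kappa)}{\beta(\alpha\kappa+\beta)},\qquad S_\kappa^2=\frac{\beta}{\alpha\kappa+\beta}\cdot\frac{(\kappa-\lambda)(\Lambda-\kappa)}{\lambda\Lambda}. \tag{5}$$
For $\beta=0$ and $\tau<1$, set $\gamma_*=\infty$.

Inequality (4) is the condition under which the residual can rotate steadily around an axis. The number $H$ is the height of its circle divided by the radius, and $\sqrt\kappa$ is the speed of $r$ divided by the speed of $\theta$.

**Proposition 4.** *Let $\beta>0$ and $g_0=\frac{1-\sqrt\tau}{1+\sqrt\tau}$.*

*i) We have*
$$g_0\,\frac{\Lambda}{\beta(\alpha\Lambda+\beta)}\le\gamma_*\le\frac{\Lambda}{\beta(\alpha\Lambda+\beta)},$$
*with equality on the left if $\lambda=\Lambda$.*

*ii) For fixed $\lambda,\Lambda,\tau$, we have $\alpha\beta\gamma_*\to g_0$ as $\beta/\alpha\to0$.*

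*iii) If $\tau=1$, then*
$$\gamma_*=\frac{(\sqrt\Lambda-\sqrt\lambda)^2}{(\alpha\lambda+\beta)(\alpha\Lambda+\beta)}.$$

The value in iii) is the one that the classical circle criterion [12] gives for an invertible Grammian. For $\alpha>0$ it stays finite as $\beta\to0$. By ii), $\gamma_*$ blows up in this limit as soon as the residual may have a component in the null space.

## 4 Global Convergence Above the Critical Ratio

**Theorem 5 (The Exact Witness Is Not Needed).** *Let $\beta>0$ and $\gamma>\gamma_*$. There are $C,c>0$, depending only on $\alpha,\beta,\gamma,\lambda,\Lambda,\tau$, such that every solution of (3) along which (1) holds satisfies*
$$\mathrm{MMD}^2(p,q_{\theta_t})+\|f_t\|^2\le Ce^{-ct}\big(\mathrm{MMD}^2(p,q_{\theta_0})+\|f_0\|^2\big).$$

As in [18], the condition is needed only along the trajectory. The constants do not depend on the dimension or on second derivatives of the generator. By Proposition 4, the simple rule $\alpha\beta\gamma\ge1$ suffices whatever $\lambda,\Lambda,\tau$ are.

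The MMD need not decrease along (3), so the proof follows the three numbers $\|r\|^2$, $\langle r,f\rangle$ and $\|f\|^2$. The normalized velocities that (1) allows for this triple form a compact convex subset of $\mathbb R^3$. For $\gamma>\gamma_*$ this set misses the origin, and a separating hyperplane gives a Lyapunov function.

## 5 Limit Cycles Below the Critical Ratio

In this section $\lambda<\Lambda$ and $\tau<1$. The kernel is any characteristic kernel with the smoothness of Section 2, such as the Gaussian kernel. The target is any distribution with a smooth positive density on some open cube, such as a mixture of Gaussians.

An *attracting cycle* is a nonconstant periodic solution of (3) with two properties. The MMD is a positive constant along it, and $\theta_t$ approaches its closed curve for all $(\theta_0,f_0)$ in a neighborhood of the orbit in $\Theta\times\mathcal H$.

**Theorem 6 (The Critical Ratio Is Sharp).** *Let $\beta>0$ and $0<\gamma<\gamma_*$. There is a regular generator with three parameters for which (3) has an attracting cycle.*

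For this generator the flow of [18] satisfies (2) from every starting point, and the MMD has no critical point other than the target. The linearization of (3) at the target is stable for every $\gamma$, so no local analysis detects the threshold.

The generator in Theorem 6 depends on $\alpha,\beta,\gamma$ and may have large second derivatives. Neither feature is needed to obtain the order $1/(\alpha\beta)$.

**Theorem 7 (One Generator for All Penalties).** *There are a regular generator with two parameters and a constant $c_0>0$ with the following property. Whenever*
$$\alpha>0,\qquad\gamma>0,\qquad0\le\beta\le\alpha\lambda,\qquad\alpha\beta\gamma\le c_0,$$
*the flow (3) has an attracting cycle on which $\mathrm{MMD}(p,q_\theta)\ge c_0$. In particular, for $\beta=0$ this holds for all $\alpha>0$ and $\gamma>0$.*

**The Role of the Null Space.** Up to scaling, the residual in Theorem 7 is
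$$r_\theta=(\theta_1,\theta_2,\varepsilon h(\theta))$$
in an orthonormal system of $\mathcal H$. Here $h$ is a fixed smooth function of compact support, and $\varepsilon>0$ can be arbitrarily small. For $\varepsilon=0$ the parameter follows a damped oscillator, which always converges.

The gradient penalty acts only on $P_\theta f$. For $\varepsilon>0$ the null space turns with $\theta$, so a component stored there feeds back into the generator. On the cycle this feedback cancels the damping exactly. Increasing $\alpha$ only increases the stored component.

One might suspect that such a component has to be present in the initial critic. The next result shows that training can create it.

**Proposition 8 (Zero Initial Critic).** *Let $\alpha+\beta>0$ and $0<\gamma<\gamma_*$. There is a regular generator with at most four parameters and an attracting cycle that attracts $(\theta_0,0)$ for all $\theta_0$ in a nonempty open set.*

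## 6 Discrete Time Min-Max Training

Fix the number $n_c$ of critic steps per round and a generator learning rate $\eta$. In round $\ell$, obtain $f_{\ell+1}$ from $f_\ell$ by applying the first update below $n_c$ times, and then apply the second:
$$f\leftarrow f+\frac{\gamma\eta}{n_c}\big(r_{\theta_\ell}-\alpha D_{\theta_\ell}f-\beta f\big),\qquad\theta_{\ell+1}=\theta_\ell+\eta L_{\theta_\ell}f_{\ell+1}. \tag{6}$$
For $\beta=0$ this is the fixed-kernel Algorithm 1 of [18], with exact expectations and plain gradient steps, up to a factor $2$ in $\alpha$.

**Corollary 9.** *Put $E_\ell=\mathrm{MMD}^2(p,q_{\theta_\ell})+\|f_\ell\|^2$.*

*i) Let $\beta>0$ and $\gamma>\gamma_*$. There are $C,c>0$, and for every $B$ there is $\eta_0>0$, such that the following holds. If $\eta\le\eta_0$, $E_0\le B$, the iterates satisfy (1), and the segments $[\theta_\ell,\theta_{\ell+1}]$ lie in $\Theta$, then $E_\ell\le Ce^{-c\eta\ell}E_0$ for all $\ell$.*

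*ii) In the setting of Theorem 6, Theorem 7 or Proposition 8, there are $\eta_0,c>0$ and a nonempty open set of initial conditions from which $\liminf_\ell\mathrm{MMD}(p,q_{\theta_\ell})\ge c$ for all $\eta\le\eta_0$. In the setting of Proposition 8 this set contains points with $f_0=0$.*

**Remark 2 (Cost in Critic Steps).** Suppose that $\beta>0$, $\gamma\ge\gamma_*$, and the critic's learning rate is at most the usual $1/(\alpha\Lambda+\beta)$. Then $n_c/\eta\ge g_0\Lambda/\beta$ by Proposition 4. Consider the scalar linear case $D=\lambda$ with $r_0>0$ and $f_0=0$. While $r\ge0$, we have $0\le f\le r_0/(\alpha\lambda+\beta)$. Halving the MMD therefore takes at least $(\alpha\lambda+\beta)/(2\eta\lambda)$ rounds, hence at least
$$\frac{g_0}2\cdot\frac\Lambda\lambda\Big(1+\frac{\alpha\lambda}\beta\Big)$$
critic steps. So, for $\tau<1$, no such tuning lets the penalty remove the condition number from the total cost.

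## 7 Related Work

**MMD Descent.** The penalty, the Grammian, the angle hypothesis and the argument for (2) come from [18]. That paper names the min-max dynamics, for neural critics, as a direction for future work. We treat critics in a fixed RKHS. The later preconditioned descent of Kang et al. [11] does not train a critic.

**Local Stability.** Stability of GAN training near an equilibrium is studied in [16, 19], and for kernel critics in [2]. Fiez and Ratliff [4] obtain local convergence with a finite learning-rate ratio. Our threshold concerns trajectories away from the equilibrium.

**Global Results and Cycles.** Lin, Jin and Jordan [15] prove that a ratio of the order of the squared condition number suffices in nonconvex-strongly-concave games. Flokas, Vlatakis-Gkaragkounis and Piliouras find cycles in hidden bilinear games [5] and prove convergence after regularization [6]. In their setting each output coordinate has its own parameters, so the Grammian is diagonal.

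The closest negative results are those of Mourrat [17] and Ha [9]. Mourrat shows that a two-sided Polyak–Łojasiewicz (PL) condition does not exclude a periodic descent-ascent orbit. Ha uses a limit cycle to show that ratios of smaller order than the squared condition number can fail in nonconvex-PL games. Both concern general zero-sum games. Here the games are MMD GANs with a prescribed kernel and target, the threshold is exact, and for $\beta=0$ one example defeats all ratios.

**Feedback Control.** The substitution $z=f-\gamma\alpha r$ that we use in the Appendix is the known equivalence between proportional-integral control of multipliers and the augmented Lagrangian [3, 20]. The nonconvex guarantees in [20] are local and assume independent constraint gradients, which here would mean an invertible Grammian.

**Techniques.** Deriving Lyapunov functions from quadratic constraints is classical; see [12, 13], and [21] for a Gram matrix formulation. Rotating counterexamples appear in the work of Goujaud, Taylor and Dieuleveut on the heavy-ball method [8]. The logarithmic cutoff in the proof of Theorem 6 is the device behind Gromov's local flexibility lemma [1]. The Lyapunov function in the proof of Theorem 7 is modelled on the energy of the Nosé–Hoover thermostat [10].

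## 8 Conclusion

The convergence guarantee of [18] extends to a jointly trained critic for $\gamma>\gamma_*$ and fails for $\gamma<\gamma_*$. When the residual can meet the null space of the Grammian, the RKHS regularizer cannot be replaced by a larger gradient penalty or a faster critic.

We have not decided the case $\gamma=\gamma_*$. Our generators are constructed for the purpose, and the analysis does not cover minibatch noise or RMSProp. Whether standard architectures have similar cycles for large $\alpha$ remains open.

## Appendix A: Proofs

### A.1 A Critical Learning-Rate Ratio

**Proof of Proposition 4.** i) For $S=0$, inequality (4) is quadratic in $H$. It has a solution $H\ge0$ exactly when $(1-\tau)(1-g)^2\ge4\tau g$, that is, when $(1-g)^2\ge\tau(1+g)^2$. Hence $g_\tau(0)=g_0$. Since $S_\Lambda=0$, the choice $\kappa=\Lambda$ gives the lower bound and the equality case. The upper bound holds because $g_\tau\le1$ and $\kappa/(\alpha\kappa+\beta)$ is increasing.

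ii) For $S\le1$, the solutions $(g,H)$ of (4) lie in a bounded set. Their limit points as $S\to0$ solve (4) with $S=0$. Since also $g_\tau(S)\ge g_\tau(0)$, we get $g_\tau(S)\to g_0$. As $\beta/\alpha\to0$, we have $S_\kappa\to0$ and $\alpha\kappa/(\alpha\kappa+\beta)\to1$, both uniformly in $\kappa$.

iii) The function $(g+H^2)/\sqrt{1+H^2}$ is increasing in $H\ge0$. So $H=0$ is optimal, and $g_1(S)=S^2/(1+S^2)$. Write $\kappa=(1-t)\lambda+t\Lambda$, $A=\alpha\lambda+\beta$ and $B=\alpha\Lambda+\beta$. The quantity maximized in (5) becomes
$$\frac{t(1-t)(\Lambda-\lambda)^2}{[(1-t)A+tB]\,[t\lambda B+(1-t)\Lambda A]}.$$
By the Cauchy–Schwarz inequality, the denominator is at least $t(1-t)AB(\sqrt\lambda+\sqrt\Lambda)^2$. Equality holds when $(1-t)A\sqrt\Lambda=tB\sqrt\lambda$. ∎

### A.2 Global Convergence Above the Critical Ratio

A *configuration* consists of an orthogonal projection $P$ on a real Hilbert space and vectors $r,f,u$ such that
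$$Pu=u,\qquad\|Pr\|^2\ge\tau\|r\|^2,\qquad\|u\|^2+\lambda\Lambda\|Pf\|^2\le(\lambda+\Lambda)\langle f,u\rangle. \tag{7}$$
If (1) holds, then $(P_\theta,r_\theta,f,D_\theta f)$ is a configuration for every $f$, because $(D_\theta-\lambda P_\theta)(D_\theta-\Lambda P_\theta)\preceq0$. With $u=D_\theta f$, the derivative of $(\|r\|^2,\langle r,f\rangle,\|f\|^2)$ along (3) is
$$\Delta=\Big(-2\langle r,u\rangle,\ \ \gamma\langle r,r-\alpha u-\beta f\rangle-\langle f,u\rangle,\ \ 2\gamma\langle f,r-\alpha u-\beta f\rangle\Big).$$

**Lemma 10.** *Let $\beta>0$. If a configuration with $(r,f)\ne0$ has $\Delta=0$, then $\gamma\le\gamma_*$.*

**Proof.** Put $c=\langle f,u\rangle$, which is nonnegative by (7). If $r=0$, the third component of $\Delta$ gives $f=0$. We may therefore normalize $\|r\|=1$. With $b=\langle r,f\rangle$, the equation $\Delta=0$ reads
$$\langle r,u\rangle=0,\qquad c=\gamma(1-\beta b),\qquad b=\alpha c+\beta\|f\|^2. \tag{8}$$

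Suppose that $u=0$. Then (8) gives $\beta b=1$ and $\beta^2\|f\|^2=1$, so $\|r-\beta f\|=0$. Also $Pf=0$ by (7). Hence $Pr=0$, a contradiction. Therefore $u\neq0$, and $c>0$ by (7). Set
$$\kappa=\|u\|^2/c,\qquad g=\gamma\beta(\alpha+\beta/\kappa),\qquad B=\beta b<1.$$

Since $r\perp u$, we can write $f=br+u/\kappa+v$ with $v$ orthogonal to $r$ and $u$. Then $\|f\|^2=b^2+c/\kappa+\|v\|^2$, and (8) yields
$$\beta^2\|v\|^2=(1-B)(B-g). \tag{9}$$
In particular $0<g\le B<1$.

As $Pu=u$, we have $\|Pf\|^2=c/\kappa+\|P(br+v)\|^2$. The last inequality of (7) thus becomes
$$\|P(br+v)\|^2\le c\,\frac{(\kappa-\lambda)(\Lambda-\kappa)}{\kappa\lambda\Lambda}.$$
It follows that $\kappa\in[\lambda,\Lambda]$. Substituting $c=\gamma(1-B)$ gives
$$\beta\|P(br+v)\|\le S_\kappa\sqrt{g(1-B)}. \tag{10}$$

Let $e=Pr/\|Pr\|$. Then $\langle r,e\rangle\ge\sqrt\tau$. Since $v\perp r$, we also have $|\langle v,e\rangle|\le\sqrt{1-\tau}\,\|v\|$. Pairing $P(br+v)$ with $e$ and using (9) and (10), we obtain
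$$\sqrt\tau\,B\le\sqrt{(1-\tau)(1-B)(B-g)}+S_\kappa\sqrt{g(1-B)}.$$
Write $B=(g+H^2)/(1+H^2)$ with $H\ge0$, and multiply by $1+H^2$. The result is (4) with $S=S_\kappa$. Hence $g\le g_\tau(S_\kappa)$, and so $\gamma\le\gamma_*$. ∎

**Proof of Theorem 5.** Let $\mathcal K\subset\mathbb R^3$ be the set of values of $\Delta$ over all configurations with $\|r\|^2+\|f\|^2=1$.

This set is convex. Indeed, multiply the vectors of two configurations by $\sqrt t$ and $\sqrt{1-t}$ and take the orthogonal direct sum. The result is a normalized configuration whose $\Delta$ is the corresponding convex combination.

It is also compact. Only the vectors $Pr,Pf,u$ and $(I-P)r,(I-P)f$ matter, so we may work in $\mathbb R^3\oplus\mathbb R^2$ with $P$ the projection onto the first summand. The constraints are closed, and they imply $\|u\|\le\lambda+\Lambda$.

By Lemma 10, $0\notin\mathcal K$. Hence there is $(v_1,v_2,v_3)\in\mathbb R^3$ whose scalar product with every point of $\mathcal K$ is at most $-1$. Put
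$$V=v_1\|r\|^2+v_2\langle r,f\rangle+v_3\|f\|^2.$$
By homogeneity, every configuration satisfies
$$\dot V:=(v_1,v_2,v_3)\cdot\Delta\le-(\|r\|^2+\|f\|^2). \tag{11}$$

It remains to show that $V$ is positive definite. Apply (11) to the scalar system $\dot r=-\lambda f$, $\dot f=\gamma(r-(\alpha\lambda+\beta)f)$, for which $P=1$ and $u=\lambda f$. Its matrix has negative trace and positive determinant, so all solutions tend to zero. Integrating gives $V(r_0,f_0)\ge\int_0^\infty(r_t^2+f_t^2)\,dt>0$ for all scalars $(r_0,f_0)\ne0$.

Thus the $2\times2$ matrix of $V$ is positive definite, and $V$ is comparable to $\|r\|^2+\|f\|^2$ in every Hilbert space. The theorem follows from (11) and Grönwall's inequality. ∎

### A.3 Limit Cycles Below the Critical Ratio

We first reduce the constructions to finite dimensions. A *model* is a smooth proper map $\Psi:\mathbb R^n\to\mathbb R^N$, with Jacobian $J$, such that:

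- $\Psi(0)=0$, and the second derivatives of $\Psi$ are bounded;
- the spectrum of $J^\top J$ lies in $[\lambda,\Lambda]$ everywhere;
- the projection of $\Psi(\theta)$ onto the range of $J(\theta)$ has squared norm at least $\tau|\Psi(\theta)|^2$ everywhere.

**Lemma 11.** *For every model and every $\varrho>0$, there are $\sigma>0$, orthonormal $e_1,\dots,e_N\in\mathcal H$, and a regular generator on $\Theta=\{\theta:|\Psi(\theta/\sigma)|<\varrho\}$ such that $r_\theta=\sigma\sum_j\Psi_j(\theta/\sigma)e_j$.*

**Proof.** Let $p$ have the smooth positive density $\pi$ on the open cube $U$. The measures $\partial_1\varphi\,dx$ with $\varphi\in C_c^\infty(U)$ have total mass zero and form an infinite-dimensional space. The mean embedding is injective on this space because $k$ is characteristic. By Gram–Schmidt, we can choose $\varphi_1,\dots,\varphi_N$ so that the embeddings $e_j$ of $\partial_1\varphi_j\,dx$ are orthonormal.

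Choose a smooth $\Pi$ on $U$ with $\partial_1\Pi=\pi$. For $a\in\mathbb R^N$ and $z=(z_1,z')\in U$, define $T_a(z)=(x_1,z')$ by
$$\Pi(x_1,z')-\sum_ja_j\varphi_j(x_1,z')=\Pi(z_1,z'),$$
and let $T_a$ be the identity outside $U$.

For $a$ in a small closed ball, the left side has positive derivative in $x_1$, and it equals $\Pi$ outside a fixed compact subcube. So $T_a$ is a diffeomorphism that is smooth in $(a,z)$ and equals the identity outside that subcube. Its first two derivatives in $a$ are therefore uniformly bounded. Differentiating the defining equation in $z_1$ shows that
$$(T_a)_\#p=p-\sum_ja_j\,\partial_1\varphi_j\,dx.$$

Take $\nu=p$ and $G_\theta=T_{\sigma\Psi(\theta/\sigma)}$, with $\sigma\varrho$ smaller than the radius of the ball. Then $r_\theta$ is as stated. Moreover $D_\theta$ equals $JJ^\top$ on the span of the $e_j$ and vanishes on its orthogonal complement. This gives (1). Finally $q_0=p$, and the required sublevel sets are compact because $\Psi$ is proper. ∎

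**The Flow of a Model.** The component of $f$ orthogonal to the $e_j$ solves $\dot f=-\gamma\beta f$ and affects nothing else. We discard it and divide $\theta$ and $f$ by $\sigma$. Then (3) becomes
$$\dot\theta=-J(\theta)^\top f,\qquad\dot f=\gamma(r+\alpha\dot r-\beta f),\qquad r=\Psi(\theta). \tag{12}$$
In terms of $z=f-\gamma\alpha r$, this is
$$\dot\theta=-J(\theta)^\top(z+\gamma\alpha r),\qquad\dot z=\gamma(1-\alpha\beta\gamma)\,r-\gamma\beta z. \tag{13}$$
It therefore suffices to find models for which (13) has an asymptotically stable periodic orbit with constant $|\Psi|>0$. We then take $\varrho$ large enough to contain the trajectories in question.

**Normalization.** Let $\kappa>0$, and let $\Psi$ be a model for $(\lambda/\kappa,\Lambda/\kappa,\tau)$. Then $\Psi(\sqrt\kappa\,\cdot)$ is a model for $(\lambda,\Lambda,\tau)$. Its flow with parameters $(\alpha,\beta,\gamma)$ is the flow of $\Psi$ with parameters $(\alpha\kappa,\beta,\gamma/\kappa)$, after rescaling $\theta$ and time. This change preserves $\alpha\beta\gamma$, $\gamma\beta(\alpha+\beta/\kappa)$ and $S_\kappa$. So any chosen $\kappa\in(\lambda,\Lambda)$ may be assumed to equal $1$.

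**Proof of Theorem 6.**

*Step 1: parameters.* Since $\gamma<\gamma_*$, there are $\kappa$ and a solution $(g',H')$ of (4) with $S=S_\kappa$ such that $g:=\gamma\beta(\alpha+\beta/\kappa)<g'$. Put $t=g/g'$ and $H=\sqrt t\,H'$. Passing from $(g',H')$ to $(g,H)$ multiplies the left side of (4) by $t$, and each nonzero term on the right by more than $t$. Thus $(g,H)$ satisfies (4) strictly.

By continuity, we may move $\kappa$ into $(\lambda,\Lambda)$ and replace $\tau$ in (4) by some $\tau'\in(\tau,1)$, keeping the inequality strict. Normalize $\kappa=1$, so that $\lambda<1<\Lambda$ and $g=\gamma\beta(\alpha+\beta)$. Put
$$\omega^2=\gamma(1-g),\qquad m_0^2=\frac{(1-\lambda)(\Lambda-1)}{\lambda\Lambda},\qquad\omega,m_0>0.$$
The strict inequality then reads
$$\frac{\sqrt{\tau'}(g+H^2)-\sqrt{1-\tau'}\,(1-g)H}{\beta\sqrt{1+H^2}}<\omega m_0. \tag{14}$$

*Step 2: the Jacobian on the cycle.* Regard $\mathbb R^3$ as a subspace of $\mathbb R^4$, with standard basis $e_1,\dots,e_4$. Let
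$$Y=\mathrm{span}(e_1,e_3),\qquad x^\circ=(1,0,H,0),\qquad f^\circ=(g/\beta,\ \omega,\ H/\beta,\ 0).$$
For $t\in[\tau',1]$, consider the unit vectors
$$v_t=\frac{\sqrt t\,(e_1+He_3)+\sqrt{1-t}\,(He_1-e_3)}{\sqrt{1+H^2}}\in Y.$$
The product $\langle f^\circ,v_t\rangle$ is positive at $t=1$, and it equals the left side of (14) at $t=\tau'$. Hence some $v=v_t$ satisfies
$$\langle x^\circ,v\rangle^2\ge\tau'|x^\circ|^2,\qquad m:=\langle f^\circ,v\rangle/\omega\in[0,m_0).$$

Let $v'\in Y$ be a unit vector orthogonal to $v$. Define $J_1:\mathbb R^3\to\mathbb R^4$ by
$$J_1e_2=e_2,\qquad J_1v=\sqrt{\lambda\Lambda}\,(v-me_2),\qquad J_1v'=e_4.$$
Then $J_1Y$ is orthogonal to $f^\circ$.

Join the inclusion $J_0$ to $J_1$ by a smooth path $J_s$ with $J_se_2=e_2$, in three stages. First move the image of $v$ linearly to $\sqrt{\lambda\Lambda}\,v$. Next move it linearly to $J_1v$. Finally rotate the image of $v'$ to $e_4$ along the unit circle of $\mathrm{span}(v',e_4)$.

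Throughout, $J_s$ maps $\mathrm{span}(e_2,v)$ onto itself, and $J_sv'$ is a unit vector orthogonal to that plane. In the first stage, the two squared singular values on the plane lie between $1$ and $\lambda\Lambda$. Afterwards their product is $\lambda\Lambda$, and their sum is at most $1+\lambda\Lambda(1+m^2)<\lambda+\Lambda$. So for every $s$:

- the spectrum of $J_s^\top J_s$ lies in $(\lambda,\Lambda)$;
- the range of $J_s$ contains $v$, so the projection of $x^\circ$ onto it has squared norm at least $\tau'|x^\circ|^2$.

*Step 3: a global model.* Let $O_\phi$ be the rotation by $\phi$ in the first two coordinates, and let $Ax=(-x_2,x_1,0,0)$ be its derivative at $\phi=0$. Fix $K>0$, to be chosen in Step 4 independently of the number $\delta$ below.

For small $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, is supported in $[0,\delta)$, and satisfies $|s\chi'(s)|\le\delta$. This is possible because $\int_0^\delta ds/s=\infty$. For $y\in Y$ with $|y|<\delta$, define
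$$\psi(y)=x^\circ+J_{\chi(|y|)}\,y+\frac K2\,\chi(|y|)\,|y|^2\frac{f^\circ}{|f^\circ|^2},\qquad\Psi\big(O_\phi(x^\circ+y)\big)=O_\phi\psi(y).$$
Outside this tube put $\Psi(\theta)=(\theta,0)$. The resulting map $\Psi:\mathbb R^3\to\mathbb R^4$ is smooth.

At $x^\circ+y$, the Jacobian sends $e_2$ to $A\psi(y)/(1+y_1)=e_2+O(\delta)$, and it equals $D\psi(y)$ on $Y$. By the bound on $s\chi'(s)$, the Jacobian is therefore $J_{\chi(|y|)}+O(\delta)$, while $\Psi=x^\circ+O(\delta)$. The path $J_s$ is compact and $\tau'>\tau$. Hence, for small $\delta$, the spectral and angle conditions hold at these points, and by rotation throughout the tube. Outside the tube they are immediate. So $\Psi$ is a model.

*Step 4: stability.* In the tube write $\theta=O_\phi(x^\circ+y)$ and $z=O_\phi w$. The Euclidean metric is $(1+y_1)^2d\phi^2+|dy|^2$, and $\langle\psi,A\psi\rangle=0$. So (13) becomes
$$\dot\phi=-\Omega,\qquad\Omega=\frac{\langle w,A\psi(y)\rangle}{(1+y_1)^2},$$
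together with the closed system
$$\dot y=-D\psi(y)^\top\big(w+\gamma\alpha\psi(y)\big),\qquad\dot w=\Omega Aw+\gamma(1-\alpha\beta\gamma)\psi(y)-\gamma\beta w. \tag{15}$$

Consider the point
$$y=0,\qquad w^\circ=f^\circ-\gamma\alpha x^\circ=\big(\gamma\beta,\ \omega,\ (1-\alpha\beta\gamma)H/\beta,\ 0\big).$$
There $\dot y=0$, because $J_1Y\perp f^\circ$. For $y=0$ we have $\Omega=w_2$, and
$$\begin{aligned}\dot w_1&=-w_2^2+\gamma(1-\alpha\beta\gamma)-\gamma\beta w_1,&\dot w_2&=w_2(w_1-\gamma\beta),\\ \dot w_3&=\gamma(1-\alpha\beta\gamma)H-\gamma\beta w_3,&\dot w_4&=-\gamma\beta w_4.\end{aligned}$$
All four expressions vanish at $w^\circ$. So $(0,w^\circ)$ is an equilibrium of (15).

Since $\chi=1$ near $0$, the linearization at this equilibrium has the form
$$\begin{pmatrix}-KI+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad B_{22}=\begin{pmatrix}-\gamma\beta&-2\omega\\\omega&0\end{pmatrix}\oplus(-\gamma\beta I_2),$$
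where no $B_{ij}$ depends on $K$ or $\delta$. The eigenvalues of $B_{22}$ have negative real parts. Choose $Q\succ0$ with $QB_{22}+B_{22}^\top Q=-I$, and put $\tilde w=w-w^\circ$. Along the linearized system,
$$\frac d{dt}\big(|y|^2+\tilde w^\top Q\tilde w\big)\le-(2K-C)|y|^2+C|y||\tilde w|-|\tilde w|^2,$$
with $C$ independent of $K$ and $\delta$. For large $K$ the right side is negative definite, so the equilibrium is asymptotically stable.

At the equilibrium $\dot\phi=-\omega\ne0$. It therefore corresponds to an asymptotically stable periodic orbit of (13), on which $|\Psi|^2=1+H^2$. Lemma 11 completes the proof. ∎

**Proof of Theorem 7.**

*Step 1: the model.* Normalize a fixed $\kappa\in(\lambda,\Lambda)$ to $1$. The hypothesis $\beta\le\alpha\lambda$ is preserved, and now implies $\beta\le\alpha$. Fix $h\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $h(\theta)=(|\theta|^2-1)/2$ on the annulus $\frac12\le|\theta|\le2$. Let
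$$\Psi(\theta)=(\theta,\varepsilon h(\theta)).$$
The spectrum of $J^\top J$ lies in $[1,1+C\varepsilon^2]$, and
$$|\Psi(\theta)-J(\theta)\theta|=\varepsilon|h-\theta\cdot\nabla h|\le C\varepsilon|\theta|\le C\varepsilon|\Psi(\theta)|.$$
So $\Psi$ is a model for all small $\varepsilon\in(0,1]$. Fix such an $\varepsilon$, and assume $\alpha\beta\gamma\le\varepsilon^2/8$.

*Step 2: change of variables.* Put
$$a=\gamma\alpha,\qquad b=\gamma\beta,\qquad c=\gamma-ab,\qquad g=\beta(a+b),$$
$$\omega^2=c-b^2=\gamma(1-g),\qquad R^2=1-2g/\varepsilon^2.$$
Then $g\le\varepsilon^2/4\le\frac14$, so $c\ge\omega^2>0$ and $\frac12\le R^2\le1$. Write $z=(w,\zeta)\in\mathbb R^2\times\mathbb R$. On the annulus, (13) reads
$$\dot\theta=-w-(a+\varepsilon\zeta+a\varepsilon^2h)\theta,\qquad\dot w=c\theta-bw,\qquad\dot\zeta=c\varepsilon h-b\zeta.$$
Introduce
$$v=w-b\theta,\qquad\xi=a+b-ag+\varepsilon\zeta,\qquad y=\tfrac12(|\theta|^2-R^2),\qquad m=\xi+a\varepsilon^2y.$$
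Using $h=y-g/\varepsilon^2$ and $(c+ab)g=b(a+b)$, we obtain
$$\dot\theta=-v-m\theta,\qquad\dot v=(\omega^2+bm)\theta,\qquad\dot\xi=c\varepsilon^2y-b\xi. \tag{16}$$
With $\theta^\perp=(-\theta_2,\theta_1)$, this system has the periodic orbit
$$\mathcal O=\{|\theta|=R,\ v=\omega\theta^\perp,\ \xi=0\},$$
which lies over the interior of the annulus.

*Step 3: a Lyapunov function.* Let $\mathcal A=\det(\theta,v)$. By (16),
$$\dot{\mathcal A}=-m\mathcal A,\qquad\dot y=-\langle\theta,v\rangle-m|\theta|^2.$$
Put $s=b/\omega^2$ and $K=(2+sb)/(2c\varepsilon^2)$. On $\{\mathcal A>0\}$, define $W=W_0+W_1$ by
$$W_0=\frac{|\theta|^2}2+\frac{|v|^2}{2\omega^2}-R^2-R^2\log\frac{\mathcal A}{\omega R^2},\qquad W_1=K\xi^2+s\xi y+\frac{sa\varepsilon^2}2y^2.$$

Let $\Phi(x)=(x^2-1)/2-\log x$, which is nonnegative and vanishes only at $x=1$. Then
$$W_0=R^2\Big[\Phi\Big(\frac{|\theta|}R\Big)+\Phi\Big(\frac{|v|}{\omega R}\Big)+\log\frac{|\theta||v|}{\mathcal A}\Big]\ge0.$$
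Also $sc\le b/(1-g)\le\frac43a$. Completing the square in $y$ gives
$$W_1\ge\Big(K-\frac s{2a\varepsilon^2}\Big)\xi^2\ge\frac{\xi^2}{3c\varepsilon^2}.$$
Thus $W\ge0$, with equality exactly on $\mathcal O$. Its sublevel sets are compact and shrink to $\mathcal O$.

Differentiating along (16), we find
$$\dot W_0=-2my+sm\langle\theta,v\rangle=-2my-sm\dot y-sm^2|\theta|^2,$$
$$\dot W_1=(2K\xi+sy)(c\varepsilon^2y-b\xi)+sm\dot y.$$
The terms in $\xi y$ cancel by the choice of $K$. Hence
$$\dot W=-(2a-sc)\varepsilon^2y^2-sm^2|\theta|^2-2Kb\,\xi^2\le-\tfrac23a\varepsilon^2y^2-2Kb\,\xi^2.$$

*Step 4: attraction.* Consider a solution in a small sublevel set of $W$ along which $\dot W\equiv0$. Then $y\equiv0$. If $b>0$, then also $\xi\equiv0$. If $b=0$, then $m=\xi$ is constant, and it must vanish because $\dot{\mathcal A}=-m\mathcal A$ while $\mathcal A$ stays between two positive constants.

So $m=\xi=0$ in both cases, and $\dot y=0$ gives $\langle\theta,v\rangle=0$. Differentiating this identity gives $|v|=\omega R$. As $\mathcal A>0$, the solution lies on $\mathcal O$. By LaSalle's invariance principle [12], $\mathcal O$ is asymptotically stable.

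On $\mathcal O$ the norm $|\Psi|$ is constant and lies in $[1/\sqrt2,2]$. Apply Lemma 11 with $\varrho=3$. The resulting generator does not depend on $\alpha,\beta,\gamma$, and we may take $c_0=\min(\varepsilon^2/8,\sigma/\sqrt2)$. ∎

**Proof of Proposition 8.** Take the normalized model $\Psi:\mathbb R^n\to\mathbb R^N$ from Theorem 6 if $\beta>0$, and from Theorem 7 if $\beta=0$. In both cases $\Psi$ equals the inclusion outside a compact set, and the spectrum of $J^\top J$ stays in a compact subset of $(\lambda,\Lambda)$, an interval that contains $1$. Let $(\theta^\circ_t,f^\circ_t)$ be the stable periodic solution.

We add one parameter that steers the system towards this orbit and then decouples. Define
$$\tilde\Psi(\theta,\xi)=\big(\Psi(\theta)+c(\xi/M),\ \xi\big),$$
where $c\in C_c^\infty((\frac12,2);\mathbb R^N)$ will be chosen first and the large number $M$ afterwards.

*Step 1: $\tilde\Psi$ is a model for large $M$.* The map is proper, vanishes at $0$, and has bounded second derivatives. Its Jacobian is $\tilde J=(J\oplus1)+O(1/M)$, which gives the spectral bounds. Where $\xi/M\notin\operatorname{supp}c$, the angle condition is inherited from $\Psi$. Elsewhere $|\tilde\Psi|\ge M/2$, while, with $x=\xi/M$, the vector
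$$\tilde\Psi-\tilde J\binom\theta\xi=\big(\Psi-J\theta+c(x)-xc'(x),\ 0\big)$$
is bounded independently of $M$. As $\tau<1$, the angle condition holds there for large $M$.

*Step 2: the limit $M=\infty$.* Write the critic as $(f,M\varphi)$. Then $(\theta,z)$ solves (13) with $r=\Psi(\theta)+c(x)$, and
$$\dot x=-\varphi-M^{-2}\langle c'(x),f\rangle,\qquad\dot\varphi=\gamma(x+\alpha\dot x-\beta\varphi).$$
Start from $x=1$ and $\varphi=0$. For $M=\infty$ we obtain the damped oscillator
$$\ddot x+\gamma(\alpha+\beta)\dot x+\gamma x=0,\qquad x(0)=1,\quad\dot x(0)=0.$$
Its solution decreases strictly on some interval $[0,T_1]$. The energy $\dot x^2+\gamma x^2$ is nonincreasing and is below $\gamma$ at time $T_1$, so $\sup_{t\ge T_1}x(t)<1$. We can therefore fix $T\in(0,T_1)$ with $x(T)>\frac12$ and $x(t)\le x(T)$ for all $t\ge T$.

*Step 3: the choice of $c$.* Let $\chi$ be smooth on $[0,T]$, with $\chi(0)=0$ and $\chi=1$ on $[T/2,T]$. Prescribe $f_t=\chi(t)f^\circ_t$. Solve
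$$\dot\theta=-J(\theta)^\top f,\qquad\gamma(r+\alpha\dot r)=\dot f+\gamma\beta f$$
backwards from $\theta_T=\theta^\circ_T$ and $r_T=\Psi(\theta_T^\circ)$. If $\alpha=0$, the second equation simply defines $r$. The solution exists on $[0,T]$ because $J$ is bounded, and it agrees with the periodic solution on $[T/2,T]$.

The formula $\bar c(x(t))=r_t-\Psi(\theta_t)$ defines a continuous function on $[x(T),1]$ that vanishes on $[x(T),x(T/2)]$. With $c=\bar c$ and $M=\infty$, system (13) leads from $(\theta_0,f_0=0)$ to the periodic orbit at time $T$.

System (13) and the initial value $z_0=-\gamma\alpha(\Psi(\theta_0)+c(1))$ involve $c$ but not $c'$. The state at time $T$ thus depends continuously on $c$ in the uniform norm. Choose a smooth $c$, supported in $(x(T/2),2)$, so close to $\bar c$ on $[x(T),1]$ that this state lies in the open basin of the orbit.

*Step 4: finite $M$.* For large $M$, the state $(\theta,z)$ at time $T$ is still in the basin, and $(x,\varphi)$ is close to its limiting value. The damped oscillator started from there stays below the level $x(T/2)$ of Step 3, where $c$ vanishes. So the two systems decouple after time $T$. We conclude that $(x,\varphi)\to0$ and that $(\theta,z)$ tends to the orbit.

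The orbit, with $x=\varphi=0$ appended, is asymptotically stable for $\tilde\Psi$. Its basin is open and contains a point with zero critic. Lemma 11 completes the proof. ∎

### A.4 Discrete Time Min-Max Training

**Proof of Corollary 9.** i) Write $r_\ell=r_{\theta_\ell}$ and $u_\ell=D_{\theta_\ell}f_\ell$. Since $\|D_{\theta_\ell}\|\le\Lambda$ and $r$ has a Lipschitz derivative, for $\eta\le1$ we have
$$f_{\ell+1}=f_\ell+\eta\gamma(r_\ell-\alpha u_\ell-\beta f_\ell)+O\big(\eta^2\sqrt{E_\ell}\big),$$
$$r_{\ell+1}=r_\ell-\eta u_\ell+O\big(\eta^2(\sqrt{E_\ell}+E_\ell)\big).$$
Let $V$ be the quadratic form from the proof of Theorem 5. By (11),
$$V_{\ell+1}\le V_\ell-\eta E_\ell+C'\eta^2E_\ell(1+E_\ell).$$
As long as $V_\ell\le V_0$, we have $E_\ell\le C''B$. Choose $\eta_0\le1$ with $C'\eta_0(1+C''B)\le\frac12$. Induction then gives $V_{\ell+1}\le V_\ell-\eta E_\ell/2$ for all $\ell$. Since $V_\ell$ and $E_\ell$ are comparable, the claim follows.

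ii) The component of $f$ orthogonal to $e_1,\dots,e_N$ decouples in (6) as well. So we work in the finite-dimensional model, where the orbit is asymptotically stable. Let $U_\delta$ be its closed $\delta$-neighborhood, and let $c$ be half the value of the MMD on it.

For small $\delta$, all solutions starting in $U_\delta$ tend to the orbit and stay in a compact set on which $\theta\in\Theta$ and $\mathrm{MMD}>c$. Attraction is uniform on compact subsets of the basin. Hence there is $T$ such that these solutions lie in $U_{\delta/2}$ for all $t\ge T$.

Scheme (6) is a first-order consistent one-step method for the smooth system (3). Its first $\lceil T/\eta\rceil$ rounds therefore follow the flow within $O(\eta)$, uniformly over starting points in $U_\delta$. For small $\eta$ they keep $\mathrm{MMD}>c$ and end in $U_\delta$, so the argument can be repeated indefinitely.

The same finite-time comparison carries a neighborhood of any given point of the basin into $U_\delta$. This covers the initial conditions of Proposition 8. ∎
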